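# The price of not selecting: sharp finite-sample guarantees for expanding Bayesian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations by Riha et al. (2026) suggest that, under a suitable joint prior, the largest candidate model predicts about as well as any selected submodel. We prove such a statement for Gaussian additive models with known noise variance and determine the constant. Take an R2D2 prior on orthogonal components whose Dirichlet concentrations $a_j$ sum to the first shape parameter $a$ of the Beta prior on $R^2$, and obtain submodel priors by conditioning. Adding component $j$ then lowers the expected log predictive density by at most $a_j$, for every truth, sample size and dimension. The constant is sharp when the $a_j$ are below $1/2$. Information criteria, forward search and Bayesian model averaging gain at most $a$ over the full model. For ordered covariates with an arbitrary design, we give a prior with total price $a$ whose risk is of the order of the best nested least-squares risk. These guarantees depend on the lower tail of the scale prior. Bounded prior predictive variance is neither necessary nor sufficient for them.

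## 1 Introduction

A modeller who enlarges a model would like to know how much predictive performance is at stake. Riha et al. (2026) argue that little is at stake under *predictively consistent* priors, whose signal variance stays bounded and converges as components are added. They treat differences of at most 4 in expected log predictive density (elpd) as indistinguishable. Their theory of predictive consistency describes prior predictive distributions, and the link to test performance rests on simulations.

We ask whether a family of priors can guarantee, for **every** true mean function, that the full model is within a small constant of all its refitted submodels. There may be $2^p$ submodels, none needs to contain the truth, and each refit changes the shrinkage of every retained coefficient. In particular, we

- Prove a sharp, dimension-free bound on the gain from dropping components, which also covers data-driven selection and model averaging (Theorem 3.2.3).
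- Find the exact worst-case loss of global-local priors to the base model over arbitrary designs (Theorem 3.3.1).
- Identify R2D2 priors that satisfy the first bound, and construct a more efficient prior for nested models (Section 4).
- Show that the guarantee fails with unit Dirichlet concentrations, and with correlated components that are not orthogonalised (Proposition 4.2.1).

### 1.1 Takeaways for modellers

**(1) Each component has a price that can be read from the prior.** For the priors of Theorem 3.2.3, if the density of a component's variance behaves like $V^{a_j-1}$ near zero, including that component costs at most $a_j$.

**(2) Dirichlet concentrations should share a fixed budget.** Riha et al. use $R^2\sim\mathrm{Beta}(1,2)$. With concentrations $1/p$, the selection rules studied here gain at most 1. With concentrations equal to 1, a submodel can gain about $p/2$.

**(3) Selection that changes the fit substantially does harm.** Up to a constant, its excess squared error is at least its squared distance from the full fit.

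### 1.2 Related work

#### 1.2.1 Guarantees for big models

Oracle inequalities usually concern a procedure built on top of the candidates. For ordered linear smoothers, the remainder was reduced from the square root of the oracle risk (Kneip, 1994) to its logarithm (Chernousova et al., 2013) and then to a constant (Bellec and Yang, 2020). For general families of projections, Leung and Barron (2006) pay the logarithm of the number of models. Our candidates are nonlinear Bayes procedures, and we show that the largest one is already nearly the best.

The closest monotonicity result we know is that of Nakkiran et al. (2021), for ridge regression with isotropic random features and a penalty tuned using the truth. Our results concern a full posterior and need no such tuning. Gao and Zhou (2016) and Yano and Komaki (2017) prove adaptive minimax results for block priors, and Zhang et al. (2022) prove contraction results for R2D2. These do not compare refitted submodels at each truth.

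#### 1.2.2 Prior specification and risk identities

We use the identity of Stein (1981), applied to global-local priors by Bhadra et al. (2019), and the link between predictive and quadratic risk (George et al., 2006; Brown et al., 2008; Verdú, 2010). Our lower-tail condition is a form of the $\alpha$-unimodality of Olshen and Savage (1970). Som et al. (2014) compare shrinkage factors through likelihood-ratio orderings. The extra Stein term caused by selection corresponds to the search degrees of freedom of Tibshirani (2015). Deriving submodel priors by conditioning follows Dickey (1971). The prior of Section 4.3 modifies the multiplicative priors of Bhattacharya and Dunson (2011) and Kowal et al. (2019).

### 1.3 Structure of this paper

Section 2 sets up the problem. Section 3 gives the general results, Section 4 applies them to two priors, and Section 5 discusses limitations. Longer proofs are in the appendices.

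## 2 Methods

### 2.1 Key concepts

**Data and truth.** Responses are normal with known variance, scaled to one. They are taken at finitely many design points in fixed proportions. Mean functions form a Euclidean space in which $\|g\|^2$ is the average of $g^2$ over the design. By sufficiency, $n$ training and $m$ test observations reduce to independent vectors
$$y\sim\mathrm N(f,I/n),\qquad \tilde y\sim\mathrm N(f,I/m).$$
The true mean $f$ is arbitrary. A *model* is a proper prior on the mean function $g$, and the *base model* $\mathrm M_\emptyset$ sets $g=0$. An intercept with an independent prior cancels from all comparisons once the other terms are centred.

**Evaluating predictive performance.** We score the test set jointly, subtract the score of the true distribution, and rescale to the training size:
$$\operatorname{elpd}(\mathrm M)=-\frac nm\,\mathbb E\,\mathrm{KL}\big(\mathrm N(f,I/m)\,\big\|\,p_{\mathrm M}(\cdot\mid y)\big).$$
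For $m=0$ we set $\operatorname{elpd}(\mathrm M)=-\frac n2\mathbb E\|\mathbb E[g\mid y]-f\|^2$. This is the pointwise log score of the plug-in predictive distribution on the same scale.

At sample size $t$, write $\theta=\sqrt t f$ and $\vartheta=\sqrt t g$, and let $x\sim\mathrm N(\theta,I)$ be the standardised data. Define
$$\delta(x)=\mathbb E[\vartheta\mid x],\qquad \mathcal R_t(\mathrm M)=\mathbb E\|\delta-\theta\|^2,\qquad A(x)=\mathbb E[\langle\vartheta,\vartheta-x\rangle\mid x].$$
Let $\mu(dt)=\frac nm\frac{dt}t$ on $[n,n+m]$, or the unit mass at $n$ if $m=0$. Its total mass is $\omega=\frac nm\log(1+\frac mn)\le1$, with $\omega=1$ if $m=0$. Appendix A verifies the standard identities
$$\operatorname{elpd}(\mathrm M)=-\tfrac12\int\mathcal R_t(\mathrm M)\,\mu(dt),\tag{1}$$
$$\mathbb E\langle\delta,\delta-\theta\rangle=\mathbb EA.\tag{2}$$
For any estimator $\delta$, expanding the square gives
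$$\begin{aligned}\mathbb E\|\delta-\theta\|^2&=\|\theta\|^2-\langle\mathbb E\delta,\theta\rangle+\mathbb E\langle\delta,\delta-\theta\rangle\\&=\|\theta\|^2-\mathbb E\|\delta\|^2+2\,\mathbb E\langle\delta,\delta-\theta\rangle.\end{aligned}\tag{3}$$
Both (2) and (3) also hold coordinate by coordinate.

**Candidate models.** Fix an orthonormal basis $(e_l)$, disjoint nonempty index sets $I_1,\dots,I_p$, and weights $w_l>0$. Let $F=\{1,\dots,p\}$. For $S\subseteq F$, model $\mathrm M_S$ has a prior on the scales $(V_j)_{j\in S}$ and sets $V_j=0$ for $j\notin S$. Given the scales, $g_l\sim\mathrm N(0,w_lV_j)$ independently for $l\in I_j$. All remaining coordinates are zero.

A component can thus be a covariate, a batch of varying effects, or a smooth term with its own covariance. Distinct components must be orthogonal. Any nested sequence of linear models takes this form after Gram–Schmidt orthogonalisation.

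Put $\lambda_l=tw_lV_j/(1+tw_lV_j)$ for $l\in I_j$, and $\lambda_l=0$ for the remaining coordinates. The likelihood of the scales is proportional to
$$\prod_l(1-\lambda_l)^{1/2}\exp(\lambda_lx_l^2/2).\tag{4}$$
Given $V$ and $x$, we have $\vartheta_l\sim\mathrm N(\lambda_lx_l,\lambda_l)$. Write $\mathbb E_S$ for posterior expectation under $\mathrm M_S$, and let $\bar\lambda^S_l=\mathbb E_S\lambda_l$. Then
$$\delta^S_l=\bar\lambda^S_lx_l,\qquad A^S=\sum_lA^S_l,\qquad A^S_l=\mathbb E_S\big[\lambda_l-\lambda_l(1-\lambda_l)x_l^2\big].\tag{5}$$
The bracket in (5) is $-2$ times the derivative, in $\log V_j$, of the logarithm of the $l$-th factor of (4). Each $\bar\lambda^S_l$ is even in every coordinate of $x$.

**Selection rules.** Let $\mathcal S$ be a collection of subsets that includes $F$. A measurable rule $\hat S(y)\in\mathcal S$ is *monotone* if it depends only on the $|y_l|$, and increasing $|y_l|$ within a selected component never removes any component.

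Minimising the residual sum of squares plus an arbitrary penalty $\operatorname{pen}(S)$ is monotone, with ties broken in a fixed order. Indeed, increasing such a $|y_l|$ only worsens the criterion of models that omit it. This covers $C_p$, AIC, BIC and best subset selection. By orthogonality it also covers least-squares forward search, stopped at a fixed size or threshold.

### 2.2 Illustrative example: Part 1

Take $p\le n$ orthonormal covariates with independent $\mathrm N(0,1/p)$ coefficients. The signal variance is one for every $p$, so the prior is predictively consistent. At $f=0$, however, $\mathcal R_t=pt^2/(t+p)^2\ge p/4$. By (1), the base model gains at least $\omega p/8$.

## 3 Properties of safe priors

### 3.1 Intuition

By (2) and (3), a model predicts well when its fitted values are large and $A$ is small. This suggests two requirements.

> **Desideratum 1: Expansion does not increase shrinkage.** For every dataset, a new component should leave the existing fitted coefficients at least as large in magnitude.

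> **Desideratum 2: New components are cheap to shrink.** Reducing their variances by a factor $s<1$ should cost at most a small power of $s$ in prior mass.

Positive dependence between the scales gives the first property. The second limits the increase in $A$.

### 3.2 Formalisation

**Definition 3.2.1 (Ordered collection).** The collection $(\mathrm M_S)_{S\in\mathcal S}$ is *ordered with budget $c$* if, for all $S\subseteq S'$ in $\mathcal S$, all $t\in[n,n+m]$ and all $x$,

1. $\bar\lambda^S_l(x)\le\bar\lambda^{S'}_l(x)$ for every $l$;
2. $A^{S'}(x)-A^S(x)\le2c(S,S')$.

**Lemma 3.2.2 (Comparison).** *For an ordered collection, every $f$ and every monotone rule $\hat S$,*
$$\operatorname{elpd}(\mathrm M_{\hat S})-\operatorname{elpd}(\mathrm M_F)\le\omega\,\mathbb E\,c(\hat S,F),\tag{6}$$
$$\mathcal R_n(\mathrm M_{\hat S})\ge\mathcal R_n(\mathrm M_F)+\mathbb E\|\delta^F-\delta^{\hat S}\|^2-4\,\mathbb E\,c(\hat S,F).\tag{7}$$
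*For fixed $S\subseteq S'$, the gain of $\mathrm M_S$ over $\mathrm M_{S'}$ is at most $\omega c(S,S')$. Bayesian model averaging over $\mathcal S$, with any prior model probabilities, gains at most $\omega\max_Sc(S,F)$ over $\mathrm M_F$.*

The proof is in Appendix B.

Now choose $a_1,\dots,a_p>0$, and write $a_S=\sum_{j\in S}a_j$ and $a=a_F$. Let $G:[0,\infty)^p\to(0,\infty)$ be bounded and twice continuously differentiable. Give $\mathrm M_S$ the scale prior
$$\pi_S(V_S)\propto G(V_S,0)\prod_{j\in S}V_j^{a_j-1},\tag{8}$$
assumed proper for every $S$. This is the full prior conditioned on the omitted scales being zero. We assume:

- **(G1)** $\partial_i\partial_j\log G\ge0$ for $i\ne j$.
- **(G2)** $D(V)=\sum_jV_j\,\partial_j\log G(V)$ is bounded and nonincreasing in each coordinate.

**Theorem 3.2.3 (The price of a component).** *Under (G1) and (G2), the following hold for all $p$, $n$, $m$ and $f$.*

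1. *For all $S\subseteq S'\subseteq F$,*
$$\operatorname{elpd}(\mathrm M_S)-\operatorname{elpd}(\mathrm M_{S'})\le\omega\sum_{j\in S'\setminus S}a_j.$$
2. *No monotone selection rule and no Bayesian model average over the $2^p$ submodels gains more than $\omega a$ over $\mathrm M_F$. Inequalities (6) and (7) hold with $c(S,F)=a-a_S$.*
3. *If every $a_j<1/2$, these elpd bounds are sharp. At $f=0$ and for $S\ne S'$, the ratio of the two sides in part 1 tends to one as $n\to\infty$.*

We use the FKG inequality in the form given by Karlin and Rinott (1980): under a log-supermodular probability density on a product of intervals, nondecreasing functions have nonnegative covariance. Consequently, reweighting such a density by a positive nondecreasing function cannot lower the mean of a bounded nondecreasing function.

**Proof.** Fix $x$, $t$ and $S\subseteq S'$. The likelihood (4) factorises over components, so by (G1) the posterior density of $V_S$ under $\mathrm M_S$ is log-supermodular.

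Under $\mathrm M_{S'}$, condition on $V_{S'\setminus S}=v$. The resulting law of $V_S$ is the $\mathrm M_S$ posterior reweighted by $G(V_S,v,0)/G(V_S,0,0)$. This ratio is nondecreasing in $V_S$ by (G1). For bounded nondecreasing $\Phi$, FKG therefore gives
$$\mathbb E_{S'}[\Phi(V)\mid V_{S'\setminus S}=v]\ge\mathbb E_S\Phi(V_S,v,0)\ge\mathbb E_S\Phi(V_S,0,0).\tag{9}$$
Taking $\Phi=\lambda_l$ proves the first condition of Definition 3.2.1.

Next, write the unnormalised posterior as a density in $(\log V_j)_{j\in S}$. Its integral is unchanged by a common shift of these coordinates. Its logarithmic derivative along that shift is bounded, so we may differentiate under the integral. By (5) and (8), this gives
$$A^S=2a_S+2\,\mathbb E_SD(V).\tag{10}$$
Taking $\Phi=-D$ in (9) yields $A^{S'}-A^S\le2(a_{S'}-a_S)$. Parts 1 and 2 now follow from Lemma 3.2.2.

At $f=0$, (2) and (3) give $\mathcal R_t(\mathrm M_S)=\mathbb EA^S$. For fixed $x$, the posterior density of $v=tV_S$ is proportional to $G(v/t,0)$ times a function that does not depend on $t$. That function is integrable because $a_j<1/2$. Since $G(0)>0$ and $D(0)=0$, dominated convergence gives $\mathbb E_SD(V)\to0$ as $t\to\infty$. As $D$ is bounded, (10) implies $\mathcal R_t(\mathrm M_S)\to2a_S$. Part 3 follows from (1). $\square$

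### 3.3 Global-local priors with arbitrary designs

The comparison with the base model needs neither orthogonality nor normal coefficients. Let $g=\tau W$, where the random function $W$ is independent of $\tau>0$. For example, $W$ may be a linear predictor with correlated covariates and local scales, a Gaussian process, or a neural network.

Suppose that $u=\log\tau^2$ has a positive, continuously differentiable, log-concave density $h$. Write $\psi=h'/h$ and $a=\lim_{u\to-\infty}\psi(u)\in(0,\infty]$. If $R^2=\tau^2/(1+\tau^2)\sim\mathrm{Beta}(a,b)$, then
$$h(u)\propto e^{au}(1+e^u)^{-a-b},\qquad\psi(u)=a-(a+b)R^2\in(-b,a).\tag{11}$$

**Theorem 3.3.1 (Exact worst-case loss to the base model).** *For every $n$ and $m$, with the supremum taken over all designs, all laws of $W$ and all $f$,*
$$\sup\big[\operatorname{elpd}(\mathrm M_\emptyset)-\operatorname{elpd}(\mathrm M)\big]=2a\,\omega.$$
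*In the Beta case, moreover,*
$$-4b\le\mathcal R_t(\mathrm M)-\big(\|\theta\|^2-\mathbb E\|\delta\|^2\big)\le4a.\tag{12}$$

**Proof.** The likelihood $\ell=\exp(\langle\vartheta,x\rangle-\|\vartheta\|^2/2)$ and its $u$-derivative $\frac12\langle\vartheta,x-\vartheta\rangle\ell$ are bounded in $\vartheta$. Integrating by parts in $u$ for fixed $W$ gives
$$A=2\,\mathbb E[\psi(u)\mid x]\le2a.$$
Together with (1), (2) and the second line of (3), this proves the upper bound and (12).

For the lower bound, work in one dimension with $W=1$ and $f=-K$. Write $\hat g_t\ge0$ for the posterior mean of $g$ given an observation $y$ of precision $t$. Then $\mathcal R_t-tK^2\ge2tK\,\mathbb E\hat g_t$.

Fix $0<a'<a$. On some interval $(0,\tau_0)$, the prior density of $\tau$ divided by $\tau^{2a'-1}$ is nondecreasing. Conditioning on $\tau<\tau_0$ and then removing this factor can only lower the posterior mean. Hence $\hat g_t$ is at least the mean of the density proportional to
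$$\tau^{2a'-1}e^{ty\tau-t\tau^2/2}\quad\text{on }(0,\tau_0).$$
The substitution $s=t|y|\tau$ shows that this mean is asymptotic to $2a'/(t|y|)$ as $y\to-\infty$. By Fatou's lemma and (1), the limit inferior of the gain as $K\to\infty$ is at least $2a'\omega$. Let $a'\uparrow a$. $\square$

The worst-case loss does not involve $b$, whereas $\mathbb E\tau^2$ is finite only if $b>1$. Conversely, log-normal and inverse-gamma priors on $\tau^2$ have $a=\infty$ even when their means are finite.

By (12), two models with Beta priors on $R^2$, nested or not, are ranked in quadratic risk by the expected size of their fitted values, up to an additive constant.

## 4 Examples of safe priors

### 4.1 R2D2 priors with a shared concentration budget

The R2D2 prior (Zhang et al., 2022), with the normal kernel of Aguilar and Bürkner (2023), sets $V_j=\phi_jR^2/(1-R^2)$. Give $\mathrm M_S$ the independent priors
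$$R^2\sim\mathrm{Beta}(a_S,\,a+b-a_S),\qquad(\phi_j)_{j\in S}\sim\mathrm{Dirichlet}\big((a_j)_{j\in S}\big).\tag{13}$$
All submodels share the Beta precision $a+b$, and the prior mean of $R^2$ is proportional to $a_S$. No prior depends on the sample size. The relation $a=\sum_ja_j$ already appears in Zhang et al. (2022).

**Corollary 4.1.1.** *Theorem 3.2.3 holds for the priors (13).*

**Proof.** Changing variables gives (8) with $G(V)=(1+\sum_jV_j)^{-a-b}$. The mixed derivatives of $\log G$ are positive, and $D=-(a+b)R^2$. $\square$

For a summable sequence $(a_j)$ with sum $a$, standardised covariates and $b>1$, the signal variance $a_S/(a+b-a_S-1)$ increases to $a/(b-1)$ as covariates are added. These priors are therefore predictively consistent. The corollary also holds for $b\le1$, when they are not.

A family that ignored the data would be trivially safe. The next bound shows that (13) is also efficient. Here $P_F$ is the projection onto the span of the covariates.

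**Proposition 4.1.2.** *Suppose that the components are single covariates with $w_l=1$, and that every $a_j\le1/4$. For all $f$ and $t\ge1$,*
$$\mathcal R_t(\mathrm M_F)\le t\|f-P_Ff\|^2+\sum_{j=1}^p\min\Big\{tf_j^2,\ \big(\sqrt{2\log(1/a_j)}+C\big)^2\Big\}+2a,$$
*where $C$ depends only on $a+b$.*

The proof is in Appendix C. For $a_j=a/p$, each signal costs at most $(2+o(1))\log p$. No estimator can improve this factor uniformly (Donoho and Johnstone, 1994).

### 4.2 Illustrative example: Part 2

**Proposition 4.2.1.**

1. *Give every submodel the R2D2 prior with one fixed Beta distribution and unit Dirichlet concentrations. For $p$ orthonormal covariates, $f=e_1$ and $m/n$ fixed,*
$$\operatorname{elpd}(\mathrm M_{\{1\}})-\operatorname{elpd}(\mathrm M_F)\to\omega(p-1)/2\quad\text{as }n\to\infty.$$
2. *Apply (13) to the coefficients of two correlated covariates, with $a_2$ and $b$ fixed and $m=0$. The gain from dropping the second covariate is unbounded over $a_1$, $n$ and the design.*

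The proof is in Appendix C. In particular, keeping the distribution of $R^2$ fixed across model sizes does not make expansion safe.

### 4.3 Chained $R^2$ priors for nested models

When the covariates have a given order, the logarithmic factor can be avoided. Take any linearly independent covariates and orthonormalise them in that order. Let $P_k$ be the projection onto the span of the first $k$.

Fix $a>0$ and $b>a+1$. Draw $R_1^2,R_2^2,\dots$ independently from $\mathrm{Beta}(a,b)$ and set
$$V_j=\prod_{i\le j}\frac{R_i^2}{1-R_i^2},\qquad j\ge1.$$
Then $\mathbb E\sum_jV_j=a/(b-a-1)$. Choose a horizon $T$. In model $\mathrm M_k$, the law of the scales is reweighted by
$$\Gamma_k=\prod_{j>k}(1+TV_j)^{-1/2}.$$
Given the scales, $g_j\sim\mathrm N(0,V_j)$ for $j\le k$, and $g_j=0$ otherwise. Accordingly, $\lambda_j=0$ for $j>k$ in (4) and (5). The weight $\Gamma_k$ conditions on each omitted coefficient having been measured as zero with precision $T$.

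Since $0<\Gamma_0\le\Gamma_k\uparrow1$ almost surely, the signal variance of $\mathrm M_k$ is bounded and converges. The family is thus predictively consistent.

**Theorem 4.3.1 (Safe and efficient nested expansion).** *Let $n\ge1$ and $T\ge n+m$. For every design, every $f$ and all $k\le d$,*
$$\operatorname{elpd}(\mathrm M_k)-\operatorname{elpd}(\mathrm M_d)\le\omega a.$$
*The same bound holds for monotone selection, Bayes factor selection and Bayesian model averaging among $\mathrm M_0,\dots,\mathrm M_d$. Moreover, for $1\le t\le T$,*
$$\mathcal R_t(\mathrm M_d)\le\min_{0\le k\le d}\big\{t\|f-P_kf\|^2+Ck\big\}+C\log(eT/t),\tag{14}$$
*where $C$ depends only on $a$ and $b$.*

The proof is in Appendix D. For example, take $a=1$, $b=3$, $T=2n$ and $m\le n$. The curve of elpd against model size then never falls more than 1 below any earlier value. At the same time, the risk is at most a constant times one plus the best nested least-squares risk.

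## 5 Discussion

In this Gaussian setting, the advice to keep the largest model can be justified for every truth, with a worst-case price that the modeller sets through the prior. That price is governed by the prior mass near zero and by the dependence between scales.

The results have several limitations. First, the design is fixed and the noise variance is known. We score either the joint predictive distribution or the plug-in one. The pointwise posterior predictive score under random design, used in the experiments of Riha et al., is not covered, and neither is logistic regression.

Second, the safety bounds compare models within one family of priors. A different prior can predict better at particular truths. Unit concentrations, for example, may suit dense weak signals better than (13).

Third, the selection results require monotone rules. We have not shown that selection by leave-one-out cross-validation is monotone, and we make no claim about an oracle that picks the best model separately for each training set.

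Finally, the chained prior involves a horizon. We do not know whether a family free of the sample size can satisfy both conclusions of Theorem 4.3.1.

## Appendix A. Connections between elpd and quadratic risk

For any proper prior $\pi$, Jensen's inequality gives
$$\mathbb E[\|\vartheta-x\|^2\mid x]\le-2\log\int e^{-\|\vartheta-x\|^2/2}\,d\pi.$$
The right side grows at most quadratically in $x$, locally uniformly in $t$. This supplies the integrability needed below.

The Jacobian of $\delta$ is the posterior covariance of $\vartheta$. Hence
$$A=\langle\delta,\delta-x\rangle+\operatorname{div}\delta,\tag{15}$$
and Stein's identity $\mathbb E\,\partial_l\delta_l=\mathbb E[\delta_l(x_l-\theta_l)]$ gives (2).

For (1), let $ty_t=tf+B_t$, where $B$ is a standard Brownian motion. The training data are $y_n$, and $m\tilde y$ is the increment of $ty_t$ over $[n,n+m]$. Put
$$Z_t=\int\exp\big(\langle g-f,B_t\rangle-t\|g-f\|^2/2\big)\,\pi(dg).$$
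The log ratio of the true density of $\tilde y$ to its predictive density is $\log Z_n-\log Z_{n+m}$. With $\hat g_t=\mathbb E[g\mid y_t]$, Itô's formula gives
$$d\log Z_t=\langle\hat g_t-f,dB_t\rangle-\tfrac12\|\hat g_t-f\|^2dt.$$
Taking expectations proves (1).

The stochastic integral has mean zero given $y_n$. Thus (1) also holds for a model selected using $y_n$, with $\mathcal R_t(\mathrm M_{\hat S})=\mathbb E\|\delta^{\hat S(y_n)}(\sqrt ty_t)-\theta\|^2$.

## Appendix B. Proof of Lemma 3.2.2

Fix $t\in(n,n+m]$ and let $x=\sqrt ty_t$. Then $\sqrt ty_n=x+\zeta$, where $\zeta\sim\mathrm N(0,(t/n-1)I)$ is independent of $x$. The functions $q_S(x)=\Pr(\hat S=S\mid x)$ are smooth, have bounded gradients, and are even in each coordinate.

**Step 1: the Stein term due to selection is nonnegative.** Stein's identity applied to $q_S\delta^S$, together with (15), gives
$$\mathbb E\langle\delta^{\hat S},\delta^{\hat S}-\theta\rangle=\mathbb EA^{\hat S}+\sum_l\mathbb E\Big[x_l\sum_S\bar\lambda^S_l(x)\,\partial_lq_S(x)\Big].\tag{16}$$
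Fix $x$ and $l$, and hold the numbers $\bar\lambda^S_l(x)$ fixed. Let $x^{(s)}$ be $x$ with its $l$-th coordinate replaced by $s$, and define
$$Q(s)=\sum_S\bar\lambda^S_l(x)\,q_S(x^{(s)}).$$

The number $\bar\lambda_l^S(x)$ is nonnegative, vanishes if $S$ omits coordinate $l$, and is nondecreasing in $S$. Because the rule is monotone, evaluating it at $S=\hat S((x^{(s)}+\zeta)/\sqrt t)$ gives a nondecreasing function of $|s+\zeta_l|$, for each value of the other coordinates of $\zeta$.

The law of $|s+\zeta_l|$ depends only on $|s|$ and increases stochastically with it. Hence $Q$ is even and nondecreasing in $|s|$, so $x_lQ'(x_l)\ge0$. The last sum in (16) is therefore nonnegative. By the second condition of Definition 3.2.1 and (2),
$$\mathbb E\langle\delta^{\hat S},\delta^{\hat S}-\theta\rangle\ge\mathbb E\langle\delta^F,\delta^F-\theta\rangle-2\,\mathbb E\,c(\hat S,F).\tag{17}$$

For $t=n$, run the same argument with artificial noise $\zeta\sim\mathrm N(0,\varepsilon I)$. As $\varepsilon\downarrow0$, $q_S$ converges almost everywhere to the indicator of $\{\hat S=S\}$. Dominated convergence gives (17).

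**Step 2: the full fit is better aligned with the truth.** The function $\Delta_l=\bar\lambda^F_l-\sum_Sq_S\bar\lambda^S_l$ is nonnegative and even in $x_l$. Pairing $x_l$ with $-x_l$ shows that $\theta_l\,\mathbb E[x_l\Delta_l]\ge0$. Summing over $l$,
$$\langle\mathbb E\delta^F,\theta\rangle\ge\langle\mathbb E\delta^{\hat S},\theta\rangle.$$
The first line of (3) and (17) now give
$$\mathcal R_t(\mathrm M_F)-\mathcal R_t(\mathrm M_{\hat S})\le2\,\mathbb E\,c(\hat S,F).$$
Integrating with (1) proves (6).

**Step 3: the remaining claims.** Since $0\le\bar\lambda_l^{\hat S}\le\bar\lambda_l^F$, we have
$$\|\delta^F\|^2-\|\delta^{\hat S}\|^2\ge\|\delta^F-\delta^{\hat S}\|^2.$$
The second line of (3) and (17) give (7).

For fixed $S\subseteq S'$, use the constant rule and replace $F$ by $S'$.

A Bayesian model average is itself a model. Its $\bar\lambda_l$ and $A$ are averages of $\bar\lambda_l^S$ and $A^S$ under the posterior model probabilities, which are even in each coordinate. So $\bar\lambda_l\le\bar\lambda^F_l$ and $A\ge A^F-2\max_Sc(S,F)$. Step 2 applies, with (2) in place of Step 1. $\square$

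## Appendix C. Proofs for R2D2 priors

**Proof of Proposition 4.1.2.** We bound each coordinate's risk in two ways.

Integrating by parts in $\log V_j$ alone gives
$$A_j^F=2a_j+2\,\mathbb E_F[V_j\partial_j\log G]\le2a_j.$$
By the pairing argument of Appendix B, $\theta_j\mathbb E\delta_j\ge0$. Hence (2) and (3) give $\mathbb E(\delta_j-\theta_j)^2\le\theta_j^2+2a_j$.

For the second bound, let $v=tV_j$, $\kappa=1/(1+v)$ and $\bar\kappa=\mathbb E_{\{j\}}\kappa$. By (9), $|\delta_j^F-x_j|\le\bar\kappa|x_j|$. Write $s=|x_j|$ and
$$\nu(dv)=\kappa^{1/2}v^{a_j-1}(1+v/t)^{-a-b}\,dv.$$
Jensen's inequality gives
$$e^{\bar\kappa s^2/2}\le\mathbb E_{\{j\}}e^{\kappa s^2/2}=\frac{\int d\nu}{\int e^{-\kappa s^2/2}d\nu}.$$
The numerator is at most $1/a_j+1/(\frac12-a_j)\le2/a_j$. For $s\ge1$, restricting the denominator to $[s^2,2s^2]$ bounds it below by $e^{-1/2}(3s^2)^{-a-b-1/2}\log2$.

Let $s_j=\sqrt{2\log(1/a_j)}>1$. For $s\ge s_j$ we obtain $\bar\kappa s^2\le s_j^2+Cs$, and so $\bar\kappa s\le s_j+C$. For $s<s_j$ this last inequality is immediate. Minkowski's inequality gives $\mathbb E(\delta_j-\theta_j)^2\le(s_j+C+1)^2$. Sum the smaller of the two bounds over $j$. $\square$

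**Proof of Proposition 4.2.1.** *Part 1.* Near $e_1$, the conditional prior density of the coefficients is at most $C\tau^{-p}e^{-1/(8\tau^2)}\prod_j\phi_j^{-1/2}$, which has finite prior mean. The marginal prior density is therefore continuous and positive near $e_1$.

Substituting $g=y_t+z/\sqrt t$ in the posterior integrals shows that $\delta-x\to0$, uniformly for $y_t$ in a smaller neighbourhood of $e_1$. The complement has exponentially small probability, and $|\delta_l|\le|x_l|$ everywhere. Hence $\mathcal R_t(\mathrm M_F)\to p$. The same argument gives $\mathcal R_t(\mathrm M_{\{1\}})\to1$, for any Beta parameters. Apply (1).

*Part 2.* Take the covariates $e_1$ and $e_1+Ke_2/\sqrt n$, with coefficients $\beta_1,\beta_2$ and truth $f=e_1$. Then $\delta_2=K\,\mathbb E[\beta_2\mid y]$, while $\theta_2=0$. The coordinate $x_2\sim\mathrm N(0,1)$ contributes the likelihood $\ell(\beta_2)=\exp(Kx_2\beta_2-K^2\beta_2^2/2)$.

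Given the scales, $\beta_1+\beta_2$ has the $\mathrm N(0,\tau^2)$ density $\varphi_\tau$, which is bounded near 1 uniformly in $\tau$. As $n\to\infty$, the first coordinate determines $\beta_1+\beta_2=1$. For each $x_2$, therefore,
$$\delta_2\to K\,\frac{\mathbb E[\varphi_\tau(1)\,\xi\,\ell(\xi)]}{\mathbb E[\varphi_\tau(1)\,\ell(\xi)]},\qquad \xi\mid\tau,\phi\sim\mathrm N(\phi_2,\tau^2\phi_1\phi_2),$$
with expectations taken under the prior.

As $a_1\to0$, $\tau$ converges in law to a positive variable and $\phi_1\to0$ in probability. So $\xi\to1$, and the displayed limit tends to $K$ because its integrands are bounded and continuous. By Fatou's lemma, the iterated limit inferior of $\mathcal R_n(\mathrm M_F)$ is at least $K^2$. Meanwhile $\mathcal R_n(\mathrm M_{\{1\}})\to1$ for each $a_1$, and $K$ is arbitrary. $\square$

## Appendix D. Proof of Theorem 4.3.1

Fix $1\le t\le T$. Put $u_j=\log(tV_j)$ and $u_0=\log t\ge0$. Before reweighting, the increments $X_j=u_j-u_{j-1}$ are independent with the density $h$ in (11). Write $\mathbb E_k$ for posterior expectation under $\mathrm M_k$. Constants $C$ depend only on $a$ and $b$.

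### D.1 Safety

Let $k\le d$. Under $\mathrm M_k$, the posterior density of $(u_1,\dots,u_d)$ is $\prod_jh(u_j-u_{j-1})$ times functions of single coordinates. It is log-supermodular because $h$ is log-concave. Passing to $\mathrm M_d$ reweights it by
$$\prod_{k<j\le d}\Big(\frac{1+TV_j}{1+tV_j}\Big)^{1/2}\exp\Big(\frac{tV_j}{1+tV_j}\,\frac{x_j^2}2\Big),$$
which is nondecreasing because $T\ge t$. Since $\psi$ is decreasing, FKG gives
$$\bar\lambda_j^k\le\bar\lambda_j^d,\qquad\mathbb E_d\psi(X_1)\le\mathbb E_k\psi(X_1).\tag{18}$$

Let $U_k=\sum_{j>k}TV_j/(1+TV_j)$. For $1\le i\le k+1$, integrate by parts in $X_i$ with the other increments fixed. This is valid because $\Gamma_kU_k\le U_ke^{-U_k/2}$ is bounded. By (5),
$$2\,\mathbb E_k\psi(X_i)=\sum_{j=i}^kA_j^k+\mathbb E_kU_k.\tag{19}$$
The case $i=k+1$ gives $\mathbb E_kU_k\le2a$. The case $i=1$, combined with (18), gives
$$A^d-A^k\le\mathbb E_kU_k-\mathbb E_dU_d\le2a.$$
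The collection is therefore ordered with budget $a$, and Lemma 3.2.2 applies.

For $k\le k'$, the derivative in $|x_j|$ of the log Bayes factor of $\mathrm M_{k'}$ against $\mathrm M_k$ is $|x_j|(\bar\lambda_j^{k'}-\bar\lambda_j^k)\ge0$. Choosing the largest model of maximal posterior probability is thus a monotone rule, for any prior model probabilities.

### D.2 Efficiency

Fix $k\le d$. Identity (19) for $\mathrm M_d$, with $i=k+1$, gives $\sum_{j>k}A_j^d\le2a$. As in Appendix C, the coordinates beyond $k$ contribute at most $t\|f-P_kf\|^2+2a$ to $\mathcal R_t(\mathrm M_d)$. This settles $k=0$, so assume $k\ge1$.

Let $\kappa(u)=1/(1+e^u)$ and $\kappa_j=\kappa(u_j)$. For $j\le k$, (18) gives
$$(\delta^d_j-\theta_j)^2\le2(x_j-\theta_j)^2+2x_j^2\,\mathbb E_k\kappa_j.$$
By Jensen's inequality, (14) follows once we show that, for every $x$,
$$\mathbb E_k\exp\Big(\tfrac14\sum_{j\le k}\kappa_jx_j^2\Big)\le C^k(T/t)^a.\tag{20}$$

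**The prior.** Let $H(u)\le1$ be the mean of $\Gamma_k$ given $u_k=u$, before reweighting. It is a convolution with $h$, so $(\log H)'\in[-a,b]$. At $u=\log(t/T)$, Jensen's inequality gives $H\ge\exp(-\frac{a}{2(b-a-1)})$. Hence
$$1/H(0)\le C(T/t)^a.\tag{21}$$
The prior density of $(u_1,\dots,u_k)$ is proportional to
$$\Pi(u)=H(u_k)\prod_{j\le k}h(u_j-u_{j-1}),$$
and $\log\Pi$ is Lipschitz in each coordinate with constant $L=a+b$. The left side of (20) equals $N_{1/4}/N_{1/2}$, where
$$N_\gamma=\int\Pi(u)\prod_{j\le k}\kappa_j^{1/2}e^{-\gamma\kappa_jx_j^2}\,du.$$

**Negative coordinates.** Up to constant factors, $h(u)$ equals $\min(e^{au},e^{-bu})$. For $s\ge0>v$, it follows that
$$h(v-s)\le Ch(-s)h(v),\qquad h(s-v)\le Ch(s).$$
Let $J\subseteq\{1,\dots,k\}$ and fix $u_j\ge0$ for $j\notin J$. Let $u^J$ be $u$ with the coordinates in $J$ set to zero.

Consider a maximal run of consecutive indices in $J$, with negative values $v_1,\dots,v_r$. Apply the first inequality to the step entering the run and the second to the step leaving it. If the run ends at $k$, use $H\le1$ in place of the second. The remaining factor $h(v_1)\prod_ih(v_{i+1}-v_i)$ integrates to at most one. Absorbing powers of $h(0)$ into the constant,
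$$\int_{(-\infty,0)^J}\Pi(u)\,du_J\le\frac{C^{|J|}}{H(0)}\,\Pi(u^J).$$
Since $\kappa_j\ge1/2$ when $u_j<0$, summing over $J$ yields
$$N_{1/4}\le\frac{C^k}{H(0)}\int_{[0,\infty)^k}\Pi\ d(\nu_1\otimes\dots\otimes\nu_k).\tag{22}$$
Here $\nu_j$ has an atom of mass $e^{-x_j^2/8}$ at zero and density $\kappa^{1/2}e^{-\kappa x_j^2/4}$ on $(0,\infty)$.

**A one-dimensional bound.** We claim that if $\log q$ is $L$-Lipschitz on $[0,\infty)$, then
$$\int q\,d\nu_j\le C\int_0^\infty q\,\kappa^{1/2}e^{-\kappa x_j^2/2}\,du.\tag{23}$$
Let $u_*=\log\max(1,x_j^2)$. For $u>u_*$ we have $\kappa x_j^2\le1$, so the two densities differ by a factor of at most $e^{1/4}$. The interval $[u_*,u_*+1]$ contributes at least $q(u_*)e^{-u_*/2}/C$ to the integral on the right. If $u_*=0$, this also covers the atom.

If $u_*>0$, use $e^{-u}/2\le\kappa\le e^{-u}$ on $[0,u_*]$. With $z=u_*-u$, the left integrand there is at most
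$$q(u_*)e^{-u_*/2}\exp\big((L+\tfrac12)z-e^z/8\big).$$
The atom obeys the same bound with $z=u_*$. The last factor is bounded and integrable on $z\ge0$, which proves (23).

Apply (23) to each coordinate of (22) in turn. This gives $N_{1/4}\le C^kN_{1/2}/H(0)$. With (21), this proves (20), and hence (14). $\square$
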